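# Sharp Noise-Free Thresholds for Wavelet Shrinkage of the Log Periodogram

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider thresholding the coefficients of the log periodogram in a bounded, compactly supported orthonormal wavelet basis. Gao (1997) gave thresholds that the noise does not exceed, under Wahba's model of independent ordinates. We remove that model and find the smallest such thresholds to first order. At level $j$, which has $n_j$ coefficients, the largest noise coefficient is

$$(1+o_P(1))\,\tau_j(\log n_j)$$

for an explicit function $\tau_j$, uniformly as $n_j\to\infty$. Slightly enlarged thresholds are noise-free at all levels at once.

We prove this for two classes of series. The first consists of Gaussian series whose spectrum satisfies Muckenhoupt's condition and an oscillation condition that allows jumps and long memory. The second consists of short-memory linear processes with positive spectrum and i.i.d. innovations having all moments, which may be discrete. For strongly mixing Gaussian series there is a dichotomy: the results hold if the reciprocal of the spectrum is integrable, and otherwise no thresholds of logarithmic size are noise-free.

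**Key Words and Phrases:** Log Periodogram; Wavelet Shrinkage; Noise-Free Reconstruction; Muckenhoupt Weight; Linear Process.

## 1 Introduction

A spectral estimate is read for its peaks and troughs, so these should not be produced by noise. Wavelet shrinkage achieves this when the thresholds exceed every noise coefficient, since soft thresholding then returns no coefficient larger in modulus than its target (Donoho, 1995). Higher thresholds also remove more signal. We therefore ask for the lowest thresholds with this *noise-free* property.

Let $X_0,\dots,X_{N-1}$, with $N=2n$ and $n=2^m$, come from a centred stationary series with $EX_0X_s=\int_{-\pi}^{\pi}e^{is\omega}h(\omega)\,d\omega$. The object of interest is $g=\log h$. The closest earlier work is the following.

- **Independent ordinates.** Wahba (1980) models the log periodogram as $g$ plus independent $\log\chi^2_2$ errors. Within this model, Moulin (1994) sets thresholds by saddle point approximation, and Gao (1997, Theorem 1) proves the noise-free property for the thresholds (8) below.
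- **Contiguity.** For Gaussian series with a smooth positive spectrum, events of vanishing probability can be transferred from the independent model to the data (Choudhuri, Ghosal and Roy, 2004).
- **Other statistics.** Neumann (1996) and Fryzlewicz, Nason and von Sachs (2008) threshold the periodogram itself, the latter with noise-free thresholds. Walden, Percival and McCoy (1998) use multitaper estimates.
- **Non-Gaussian data.** Davis and Mikosch (1999) and Barrera and Manrique-Mirón (2022) treat the largest and smallest single ordinates. Faÿ (2010) bounds moments of nonlinear functionals of the periodogram, under a condition that excludes discrete innovations.

We use the periodic orthonormal transform of a bounded, compactly supported wavelet. Level $j=1,\dots,m$ has $n_j=n/2^j$ basis vectors $a_{j,k}\in\mathbb R^n$, which are cyclic shifts of one another by multiples of $2^j$. Each has sum zero and is supported in a *window* of $\min(n,L2^j)$ cyclically consecutive indices, where $L\ge2$ is a fixed power of two. Boundedness of the wavelet gives $b_j:=\|a_{j,k}\|_\infty\asymp2^{-j/2}$.

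Let $\gamma$ be Euler's constant. Put $K(s)=\log\Gamma(1+s)+\gamma s$ for $s>-1$, and $K(s)=\infty$ otherwise. For a unit vector $a$ define

$$\Lambda_a(s)=\sum_lK(sa_l),\qquad \tau_a^+(x)=\inf_{s>0}\frac{x+\Lambda_a(s)}{s},\qquad \tau_a=\tau_a^+\vee\tau_{-a}^+,\tag{1}$$

and write $\tau_j=\tau_{a_{j,k}}$. The procedure is Gao's, with a different third step.

[1] Compute $d_l=(2\pi N)^{-1/2}\sum_tX_te^{-it\omega_l}$ at $\omega_l=2\pi l/N$, and $z_l=\log|d_l|^2$ for $0\le l<n$.

[2] Compute $y_{j,k}=\langle a_{j,k},z\rangle$.

[3] Soft-threshold $y_{j,k}$ at

$$t_{j,n}=(1+\epsilon)\,\tau_j(\log n_j+u_n),\tag{2}$$

where $\epsilon>0$ is fixed and $0<u_n\to\infty$ arbitrarily slowly.

[4] Transform back and add $\gamma$.

For a weight $w$ on the circle let $[w]=\sup_I(\mathrm{av}_Iw)(\mathrm{av}_Iw^{-1})$, where $\mathrm{av}_I$ is the average over an arc $I$. Muckenhoupt's condition is $[w]<\infty$. For an arc $J$ let

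$$\|g\|_{*,J}=\sup_{I\subset J}\mathrm{av}_I|g-\mathrm{av}_Ig|,$$

and write $\|g\|_*$ when $I$ ranges over all arcs. Let $\nu(\epsilon,r)$ be the largest number of disjoint arcs $J$ of length $r$ with $\|g\|_{*,J}>\epsilon$. We work under either of two conditions.

**(G)** The series is Gaussian, $[h]<\infty$, and for each $\epsilon>0$ we have $\nu(\epsilon,r)\le r^{-o(1)}$ as $r\to0$.

**(L)** $X_t=\sum_s\psi_se_{t-s}$, with $\sum|s\psi_s|<\infty$ and $h>0$ everywhere. The $e_t$ are i.i.d. with mean zero, variance one and finite moments of all orders.

Under (G) put $\mu_{j,k}=Ey_{j,k}$, as Gao does. Under (L) this mean need not exist, and we let $\mu_{j,k}$ be the wavelet coefficient of $(g(\omega_l))_l$. Set $M_j=\max_k|y_{j,k}-\mu_{j,k}|$.

**Theorem 1** *Under (G) or (L), the thresholds (2) satisfy*

$$P\Big\{\bigcup_{j=1}^m[M_j>t_{j,n}]\Big\}\to0.\tag{3}$$

*Under (G) the probability is at most $Ce^{-cu_n}$ for every $n$, where $C,c>0$ depend only on $h$, $\epsilon$ and the basis.*

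This concerns the actual log periodogram, including frequency zero.

**Theorem 2** *Under (G) or (L), for every sequence $v_n\to\infty$,*

$$\max_{j:\,n_j\ge v_n}\Big|\frac{M_j}{\tau_j(\log n_j)}-1\Big|\to0\quad\text{in probability.}\tag{4}$$

Thus noise passes the threshold $(1-\epsilon)\tau_j(\log n_j)$ at every one of these levels.

**Theorem 3** *Let the series be Gaussian, nondegenerate and strongly mixing. If $1/h$ is integrable, then (G) holds. If not, then for every $\epsilon>0$,*

$$P\{\max_{j,k}|y_{j,k}-Ey_{j,k}|>n^{1/4-\epsilon}\}\to1.$$

Within this class, therefore, Wahba's model predicts the thresholds correctly to first order exactly when $1/h$ is integrable.

## 2 The Choice of Thresholds

The function $\tau_j$ inverts the Chernoff bound in Wahba's model. The use of the exact cumulant generating function goes back to Moulin and Gao, and for independent errors (4) is a law of the kind found by Erdős and Rényi (1970). Our task is to prove it for dependent ordinates at all scales. Below, $C$ and $c$ are positive constants independent of $n,j,k$.

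### 2.1 Size of the Thresholds

Write $\sigma^2=\pi^2/6$. Since $K''(s)=\sum_{i\ge1}(i+s)^{-2}$ decreases, so does $K(s)/s^2$. As $K$ is convex and $K(3)>3$,

$$K(s)\ge s^2/4\quad(s\le3),\qquad K(s)\ge s\quad(s\ge3).\tag{5}$$

The series $K(s)=\sum_{i\ge2}\zeta(i)(-s)^i/i$ gives $K(s)\le\sigma^2s^2/(2-2|s|)$ for $|s|<1$. With $b=\|a\|_\infty$, it follows that

$$\sqrt x\vee bx\ \le\ \tau_a(x)\ \le\ \sigma\sqrt{2x}+bx.\tag{6}$$

For the upper bound, minimize $x/s+\sigma^2s/(2-2bs)$. For the lower bound, choose the sign of $a$ so that some entry equals $-b$. Then only $s<1/b$ matters in (1), and the ratio there is at least $x/s+s/4$. From (1) and (6),

$$\tau_a^+(px)\le p\,\tau_a^+(x)\quad(p\ge1),\qquad \tau_a(px)\le3\sqrt p\,\tau_a(x)\quad(p\le1).\tag{7}$$

By (6), $\tau_j(x)\sim b_jx$ when $2^j/x\to0$. When $2^j/x\to\infty$ we have $\tau_j(x)\sim\sigma\sqrt{2x}$, because for the sign just chosen only $s\le8\sqrt x$ matters, and there $\Lambda_a(s)\sim\sigma^2s^2/2$. The closed form on the right of (6) may replace $\tau_j$ in Theorem 1.

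### 2.2 Comparison with Gao's Thresholds

Gao's thresholds are

$$\beta\sqrt{\log n}\ \vee\ \alpha_j\log n,\qquad \alpha_j\asymp2^{-j/4}.\tag{8}$$

He states his theorem with $\beta=\pi/\sqrt3$, but his proof requires $\beta>\pi/\sqrt3$. A remark in Section 4.2 shows why the boundary value is a problem.

Suppose $\beta>\pi/\sqrt3$ and $\alpha_j>b_j$, and take $u_n=\log\log n$. By (6), for large $n$ the ratio of (2) to (8) is at most $(1+2\epsilon)(\sigma\sqrt2/\beta+b_j/\alpha_j)$. For fixed $j$ it is also at most $(1+2\epsilon)b_j/\alpha_j+o(1)$. For small $\epsilon$ the ratio is thus below one at all levels, so Theorem 1 gives Gao's conclusion under (G) or (L).

The gain is unbounded. When $2^j\asymp\log n$, (8) has order $(\log n)^{3/4}$, whereas the correct order is $(\log n)^{1/2}$.

## 3 Examples

**Rough spectra and long memory.** A function $v$ belongs to VMO if $\|v\|_{*,J}\to0$ uniformly as $|J|\to0$. Every continuous function does. Consider a Gaussian series with

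$$h(\omega)=e^{v_1(\omega)+v_2(\omega)}\prod_{r=1}^p|e^{i\omega}-e^{i\lambda_r}|^{\theta_r},\qquad|\theta_r|<1,$$

where the $\lambda_r$ are distinct, $v_1\in\mathrm{VMO}$, and $v_2$ has finite one-sided limits everywhere. Each term of $g$ has oscillation above $\epsilon$ on only boundedly many disjoint arcs of a given small length, so $\nu(\epsilon,r)$ is bounded.

Every power of $e^{v_1+v_2}$ satisfies Muckenhoupt's condition, by (F2) below, and so does some power greater than one of the product. Hölder's inequality gives $[h]<\infty$. Hence (G) covers all continuous positive spectra, spectra with jumps, and fractional ARIMA series with $|d|<1/2$ whose ARMA part has no unit roots.

**Discrete innovations.** An ARMA series without unit roots, driven by random signs or standardized Poisson variables, satisfies (L). If $X_t$ is itself a sequence of random signs, then $d_{n/2}=0$ with positive probability. This explains the centring used under (L).

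**An overdifferenced series.** The Gaussian series $X_t=e_t-e_{t-1}$ is 1-dependent, and $1/h$ is not integrable. By Theorem 3, even the threshold $n^{1/5}$ is not noise-free.

## 4 Appendix

### 4.1 Results Quoted

Besides textbook tools, we use the following.

**(F1)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Let $\xi_l$ be centred jointly Gaussian vectors with covariance matrix $\Sigma$, whose block diagonal part is $\Delta$. Let $f_l\ge0$ and $p>0$. If $\Sigma\le p\Delta$, then $E\prod f_l(\xi_l)\le\prod(Ef_l(\xi_l)^p)^{1/p}$. If $\Sigma\ge p\Delta$, the inequality is reversed.

**(F2)** (Muckenhoupt, 1972; Hunt, Muckenhoupt and Wheeden, 1973; John and Nirenberg, 1961.) The maximal operator $\mathcal M$ and the projections onto intervals of Fourier frequencies have norms on $L^2(w)$ bounded in terms of $[w]$. There are absolute constants $c_0,A_0$ such that $\|v\|_*\le c_0$ implies $[e^v]\le A_0$. A VMO function is a continuous function plus one of arbitrarily small norm $\|\cdot\|_*$ (Sarason, 1975), so $[e^{qv}]<\infty$ for $v\in\mathrm{VMO}$ and all real $q$.

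**(F3)** (Helson and Sarason, 1967; Sarason, 1975; see Bradley, 2005, Section 7.) A nondegenerate stationary Gaussian series is strongly mixing if and only if it has a spectral density $|Q(e^{i\omega})|^2e^{v(\omega)}$, where $v\in\mathrm{VMO}$ and $Q$ is a polynomial with all its zeros on the unit circle.

**(F4)** (Esseen, 1966.) If $\Xi\in\mathbb R^d$ has characteristic function $\varphi$, then $\sup_zP\{|\Xi-z|\le r\}\le C_dr^d\int_{|\theta|\le1/r}|\varphi|$.

**(F5)** (Boucheron, Bousquet, Lugosi and Massart, 2005.) Let $F$ be a function of independent variables, and let $F^{(t)}$ result from resampling the $t$-th. For $q\ge2$, $\|F-EF\|_q^2\le C_q\|\sum_t(F-F^{(t)})^2\|_{q/2}$.

**(F6)** (Zaitsev, 1987, with Strassen's coupling theorem.) Given $\lambda>0$, a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $\rho$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $Cd^{5/2}\exp(-c\lambda/(d^{5/2}\rho))$. The constants are absolute.

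### 4.2 Proofs for Gaussian Series

Let $I_l$ be the arc of length $2\pi/N$ centred at $\omega_l$, and for a weight $w$ put $w_l=\exp(\mathrm{av}_{I_l}\log w)$. Identifying $\mathbb C$ with $\mathbb R^2$, set $\xi_l=(2/h_l)^{1/2}d_l$ for $0<l<n$, and $\xi_0=h_0^{-1/2}d_0\in\mathbb R$. For a unit vector $a$ put

$$Y_a=\sum_la_l(\log|\xi_l|^2-E\log|\xi_l|^2),$$

so that $y_{j,k}-\mu_{j,k}=Y_{a_{j,k}}$. The *condition number* of a Gaussian family is that of its covariance matrix. For an arc $S$, let $DS$ be the concentric arc $D$ times as long.

**Proof of Theorem 1 under (G).** We need two lemmas, which are proved afterwards.

**Lemma 1** *For any centred Gaussian family of planar vectors $\xi_l$ with condition number at most $\kappa$,*

$$\Lambda_a(s/\kappa)\le\log Ee^{sY_a}\le\Lambda_a(\kappa s),\qquad P\{|Y_a|>\kappa\tau_a(x)\}\le2e^{-x}.$$

*If some $\xi_l$ are one-dimensional, the upper bounds hold with $2\kappa$ in place of $\kappa$.*

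**Lemma 2** *Let $[h]<\infty$.*

*(i) The eigenvalues of the covariance matrix of $(\xi_0,\dots,\xi_{n-1})$ lie between two positive constants depending only on $[h]$.*

*(ii) For each $\kappa>1$ there are $\epsilon'>0$ and a power of two $D$ with the following property. Call an arc $S$ good if $\pi/|S|$ is a power of two, $DS\subset(0,\pi)$ and $\|g\|_{*,DS}\le\epsilon'$. Then for good $S$ the family $\{\xi_l:I_l\subset S\}$ has condition number at most $\kappa$.*

Take $\kappa^2=1+\epsilon$ and $x=\log n_j+u_n$. Apart from boundedly many windows at each level, the cells $I_l$ of a window form an arc $S_k$ of length $L\pi/n_j$ with $DS_k\subset(0,\pi)$. The arcs $DS_k$ split into $DL+1$ families of disjoint arcs. By (G), the number of windows that do not give a good arc is at most

$$C+C\nu(\epsilon',DL\pi/n_j)\le C_\theta n_j^\theta\quad\text{for every }\theta>0.$$

By (7), $t_{j,n}\ge\kappa\tau_j(\kappa x)$. The noise in a good window therefore exceeds $t_{j,n}$ with probability at most $2e^{-\kappa x}$.

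For the other windows, let $\kappa_0$ bound the condition number in Lemma 2(i), and put $p=(6\kappa_0)^{-2}$. Then $t_{j,n}\ge2\kappa_0\tau_j(px)$ by (7), and the probability is at most $2e^{-px}$. Taking $\theta=p/2$,

$$P\{M_j>t_{j,n}\}\le2n_j^{1-\kappa}e^{-u_n}+Cn_j^{-p/2}e^{-pu_n}.$$

The sum over $j$ is geometric. ∎

**Proof of Lemma 1.** Let $K_l$ be the cumulant generating function of the centred variable $\log|\xi_l|^2$. Write $\xi_l=AG$ with $G$ standard normal in the plane. Then $\log|\xi_l|^2$ is the sum of $\log|G|^2$ and the independent variable $\log(|AG|^2/|G|^2)$. The latter lies in an interval of length $\ell=\log\kappa$. By Jensen's inequality, Hoeffding's lemma and (5), for $s>-1$,

$$0\le K_l(s)-K(s)\le\min(s^2\ell^2/8,|s|\ell)\le(\ell+\ell^2/2)K(s).$$

Hence $K\le K_l\le\kappa K$. Since $\Delta/\kappa\le\Sigma\le\kappa\Delta$, (F1) gives

$$\kappa\sum_lK_l(sa_l/\kappa)\le\log Ee^{sY_a}\le\kappa^{-1}\sum_lK_l(\kappa sa_l).$$

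This proves the first assertion, and Chernoff's bound gives the second. In dimension one, the duplication formula gives $K_l(s)=K(2s)-K(s)$ for $s>-1/2$. Thus $K_l(s)\le\kappa K(2s)$ in both dimensions, which proves the last assertion. ∎

**Proof of Lemma 2.** Let $\mathcal P$ be the space of polynomials $P=\sum_{t=0}^{N-1}p_te^{it\omega}$. Put

$$\|P\|_w^2=\int|P|^2w,\qquad\|P\|_{w,N}^2=\frac{2\pi}N\sum_{l=0}^{N-1}|P(\omega_l)|^2w_l.$$

*Step 1.* We claim that, with $C$ depending only on $[w]$,

$$C^{-1}\|P\|_{w,N}\le\|P\|_w\le C\|P\|_{w,N}.\tag{9}$$

Sampling inequalities of this type are classical; compare Lyubarskii and Seip (1997).

By Jensen's inequality, $w_l\le\mathrm{av}_{I_l}w\le[w]w_l$. The de la Vallée Poussin kernel reproduces $\mathcal P$ and is bounded by $CN/(1+N^2\omega^2)$. Hence $|P(\omega_l)|\le C\mathcal MP$ on $I_l$, and (F2) gives the left inequality.

For the right one, let $\|\phi\|_{1/w}\le1$, and let $R$ be the projection of $\phi$ onto $\mathcal P$. Then

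$$\Big|\int P\bar\phi\Big|=\frac{2\pi}N\Big|\sum_lP(\omega_l)\overline{R(\omega_l)}\Big|\le\|P\|_{w,N}\|R\|_{1/w,N}\le C\|P\|_{w,N},$$

by the left inequality for $1/w$ and (F2). Duality proves (9).

*Step 2.* If $\|\log w\|_*\le\delta<c_0$, then

$$\|P\|_w^2=(1+O(\delta))\|P\|_{w,N}^2.\tag{10}$$

We use the analytic device of Coifman, Rochberg and Weiss (1976). Let $P_\zeta\in\mathcal P$ take the values $P(\omega_l)w_l^{(1-\zeta)/2}$, and put $F(\zeta)=\int P_\zeta\overline{P_{\bar\zeta}}\,w^\zeta$. This is analytic for $|\zeta|<c_0/\delta$. There $[w^{\Re\zeta}]\le A_0$, so (9) and the Cauchy–Schwarz inequality give $|F|\le C\|P\|^2_{w,N}$. Since $F(0)=\|P\|^2_{w,N}$ and $F(1)=\|P\|^2_w$, Schwarz's lemma gives (10).

*Step 3.* Consider a real linear form $\sum\beta_l\cdot\xi_l$ with $\sum|\beta_l|^2=1$. Define $P\in\mathcal P$ by letting $(2\pi/N)^{1/2}P$ equal $\bar\beta_l(2h_l)^{-1/2}$ at $\omega_l$ and its conjugate at $-\omega_l$ for $0<l<n$, $\beta_0h_0^{-1/2}$ at $0$, and zero at $\pi$. The form equals $\sum p_tX_t$. Its variance is $\|P\|_h^2$, while $\|P\|_{h,N}=1$. So (9) proves (i).

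*Step 4.* Let $S$ be good, let $J=DS$, and suppose $\beta_l=0$ unless $I_l\subset S$. Then $P(\omega)=P_1(\omega)+\overline{P_1(-\omega)}$, where $P_1\in\mathcal P$ has its nonzero samples in $S$ and $\|P_1\|^2_{h,N}=1/2$.

Extend $g|_J$ to the circle by repeated reflection, and call the result $\log\tilde h$. An arc no longer than $J$ folds at most two-to-one onto a subarc of $J$. A longer arc $I$ is covered by at most $3|I|/|J|$ copies of $J$. Hence $\|\log\tilde h\|_*\le6\epsilon'$, and we take $6\epsilon'<c_0$.

Let $w$ be $h$ or $\tilde h$, so that $[w]\le A:=[h]\vee A_0$. On $2^iS\setminus2^{i-1}S$, with $2^i>D\ge2$, the interpolation formula and the Cauchy–Schwarz inequality give

$$|P_1|^2\le\frac{C}{|2^iS|^2}\Big(\frac{2\pi}N\sum_l|P_1(\omega_l)|\Big)^2\le\frac C{|2^iS|^2}\int_Sw^{-1}.$$

The Cauchy–Schwarz inequality also gives $\int_{2I\setminus I}w^{-1}\ge(4A)^{-1}\int_{2I}w^{-1}$. Therefore

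$$\int_{J^c}|P_1|^2w\le CA\sum_{2^i>D}\frac{\int_Sw^{-1}}{\int_{2^iS}w^{-1}}\le CA\sum_{2^i>D}\Big(1-\frac1{4A}\Big)^i=:\rho_D,\tag{11}$$

where the first sum stops when $2^iS$ is the circle. Note that $\rho_D\to0$ as $D\to\infty$.

Applying (10) and (11) to $\tilde h$ gives $\int_J|P_1|^2h=1/2+O(\epsilon'+\rho_D)$. Since $J$ and $-J$ are disjoint and $h$ is even, (11) for $h$ then gives $\|P\|_h^2=1+O(\epsilon'+\sqrt{\rho_D})$. This proves (ii). ∎

**Proof of Theorem 2 under (G).** Under either condition, the upper bound follows from Theorem 1 with $u_n=\epsilon\log v_n$, together with (7). The lower bound rests on the next lemma.

**Lemma 3** *For $\epsilon\in(0,1)$ there are $\kappa>1$ and $x_0$ such that the following holds. Let $x\ge x_0$, and choose $a=\pm a_{j,k}$ with $\tau_a^+(x)=\tau_j(x)$. For any centred Gaussian family of planar vectors on the window with condition number at most $\kappa$,*

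$$P\{Y_a>(1-\epsilon)\tau_j(x)\}\ge e^{-(1-\epsilon/2)x}.$$

Take this $\kappa$ in Lemma 2. Since $\nu(\epsilon',r)=o(1/r)$, there is a fixed good arc. For large $n_j$ it contains $cn_j$ disjoint windows. Apply (F1) to indicator functions, with one block for each window:

$$P\{M_j\le(1-\epsilon)\tau_j(\log n_j)\}\le(1-n_j^{-1+\epsilon/2})^{cn_j/\kappa}\le\exp(-cn_j^{\epsilon/2}/\kappa).$$

The sum over $n_j\ge v_n$ tends to zero. ∎

**Proof of Lemma 3.** Otherwise there is a sequence of counterexamples with $\kappa\to1$ and $x\to\infty$. We may assume that $2^j/x$ either tends to infinity or is bounded.

In the first case $b_j\sqrt x\to0$, and Lemma 1 gives $x^{-1}\log Ee^{s\sqrt xY_a}\to\sigma^2s^2/2$ for all $s$. By the Gärtner–Ellis theorem and (6), the probability is at least $\exp\{-((1-\epsilon)^2+o(1))x\}$, a contradiction.

In the second case the window has $q=O(x)$ points. Rescale so that $I\le\Sigma\le\kappa I$. The joint density is then at least $\kappa^{-q}=e^{-o(x)}$ times the standard normal density. The centring constants of $Y_a$ under the two laws differ by at most $\sqrt q\log\kappa=o(\tau_j(x))$.

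Let $Y^*$ denote $Y_a$ under the standard normal law. We claim that

$$P\{Y^*>\tau_a^+(y-1-\log y)\}\ge e^{-y},\qquad y>1.\tag{12}$$

Taking $y=(1-3\epsilon/4)x$ and using (7) then gives the contradiction.

To prove (12), note that $Y^*$ is a sum of independent variables with positive log-concave densities. So $H(t)=-\log P\{Y^*>t\}$ is convex. Choose $t_0$ with $H(t_0)=y$, and let $s=H'(t_0)>0$. The tangent bound shows that $Y^*$ is stochastically smaller than $t_0+(\mathcal E-y)/s$, with $\mathcal E$ standard exponential. For $\theta=1-1/y$ we obtain

$$\Lambda_a(\theta s)\le\theta st_0-(y-1-\log y).$$

Hence $\tau_a^+(y-1-\log y)\le t_0$, which proves (12). ∎

**Remark.** Suppose the basis satisfies $|\sum_la_{j,k}(l)^3|\ge c2^{-j/2}$ when $2^j\asymp\log^2n$. Then (8) with $\beta=\pi/\sqrt3$ fails even for Gaussian white noise. Choose such a $j$ at which (8) equals $\sigma\sqrt{2\log n}$, and put $y=\log n_j-\log\log n$ and $x=y-1-\log y$. For one sign of $a$, $\Lambda_a(s)\ge\sigma^2s^2/2+c2^{-j/2}s^3$ on $(0,8\sqrt x]$. Outside $[\sqrt x/2,8\sqrt x]$ the ratio in (1) is at least $2\sqrt x$. So $\tau_a^+(x)\ge\sigma\sqrt{2x}+c>\sigma\sqrt{2\log n}$ for large $n$. By (12), each of $cn_j$ independent coefficients exceeds the threshold with probability at least $(\log n)/n_j$.

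**Proof of Theorem 3.** Write $h=|Q|^2w$ with $w=e^v$ and $Q$ monic, as in (F3). If $Q$ is constant, then (F2) gives (G), and $1/h$ is integrable. Otherwise $1/h$ is not integrable, because $\infty=(\int|Q|^{-1})^2\le\int h^{-1}\int w$. We treat this second case, with $\epsilon<1/4$.

All powers of $w$ are integrable, so $w_l=N^{o(1)}$ uniformly in $l$. For the same reason, evenness of $h$ forces the zeros of $Q$ to be symmetric under conjugation. Thus $Q(z)=\sum_{r=0}^pq_rz^r$ is real, and we may write $X_t=\sum q_rV_{t-r}$ with $V$ Gaussian of spectral density $w$. Directly from the definition,

$$d_l=Q(e^{-i\omega_l})d_l^V+\frac{U(\omega_l)}{\sqrt N},\qquad U(\omega)=\frac1{\sqrt{2\pi}}\sum_{r=1}^pq_r\sum_{s=1}^re^{-i(r-s)\omega}(V_{-s}-V_{N-s}).$$

By Lemma 2(i), $E|d_l^V|^2\asymp w_l$. The function $U$ is bounded and Lipschitz in mean square. Also $E|U(\omega)|^2\ge c$, because $V_{-p}$ has coefficient $(2\pi)^{-1/2}$ and

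$$E\Big|\sum_t\beta_tV_t\Big|^2\ge(2\pi|\beta_{-p}|)^2\Big/\int w^{-1}.$$

For a centred Gaussian $Z\in\mathbb C$ with $E|Z|^2\asymp1$, the variable $\log|Z|^2$ has a uniformly bounded second moment. It also has a uniformly bounded density, by the polar decomposition used for Lemma 1. Consequently, a jointly Gaussian perturbation of $Z$ that is $o(1)$ in $L^2$ changes $\log|Z|^2$ by $o(1)$ in $L^1$.

Choose $2^j\asymp N^{1/2-\epsilon}$. Let $\phi_{j,k}$ be the scaling vectors at this level, and put $s_k=2^{-j/2}\langle\phi_{j,k},z-Ez\rangle$. This is an average whose weights have sum one and absolute sum at most $\sqrt L$. Expand $\phi_{j,k}$ in the constant vector and the wavelets of levels $i>j$. Boundedly many wavelets at each level meet its support, so

$$|s_k-s_{k'}|\le C\sum_{i>j}b_iM_i\le C2^{-j/2}\max_iM_i.\tag{13}$$

Choose $k$ so that the frequencies in its support lie within $CN^{-1/2-\epsilon}$ of a zero $\lambda\in[0,\pi]$ of $Q(e^{-i\omega})$. There $\sqrt Nd_l-U(\lambda)\to0$ in $L^2$, uniformly. Hence

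$$s_k=\log|U(\lambda)|^2-E\log|U(\lambda)|^2+o_P(1).$$

Choose $k'$ with support bounded away from all the zeros. Then $s_{k'}$ differs by $o_P(1)$ from the same average for $V$, which is $O_P(2^{-j/2})$ by Lemmas 1 and 2(i). The density bound gives $P\{|s_k-s_{k'}|\le N^{-\epsilon/4}\}\to0$, and (13) completes the proof. ∎

### 4.3 Proofs for Linear Processes

Now let $\xi_l=(2/N)^{1/2}\sum_{t=0}^{N-1}e_te^{-it\omega_l}$. The real linear map $(e_t)\mapsto(\xi_l)_{0<l<n}$ has orthonormal rows. Write $E^*$ and $P^*$ for the case of Gaussian innovations, in which these $\xi_l$ are independent standard planar vectors.

Fix a smooth function $\vartheta$ with $0\le\vartheta'\le1$ that is constant on $(-\infty,-1]$ and is the identity on $[0,\infty)$. Put

$$f_0(z)=\log|z|^2,\qquad f_\delta(z)=\log\delta^2+\vartheta(\log(|z|^2/\delta^2)).$$

Then $f_\delta=f_0$ for $|z|\ge\delta$, and $f_0\le f_\delta\le\log\delta^2$ for $|z|\le\delta$. Moreover,

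$$|\nabla^if_\delta(z)|\le C_i(|z|+\delta)^{-i},\qquad i\ge1.\tag{14}$$

Given $\epsilon\in(0,1)$, set $\eta=\epsilon/100$, $\delta_0=N^{-1/2+\eta}$ and $\delta_1=N^{-1/200}$. Define

$$Y^\delta_{j,k}=\sum_{l\ne0}a_{j,k}(l)\{f_\delta(\xi_l)-E^*f_\delta(\xi_l)\}.$$

Call level $j$ *fine* if $2^j\le N^{\eta/5}$, and *coarse* otherwise. Let $\tilde Y_{j,k}$ be $Y^{\delta_0}_{j,k}$ at fine levels and $Y^{\delta_1}_{j,k}$ at coarse levels.

**Proof of Theorems 1 and 2 under (L).** Again we state two lemmas first.

**Lemma 4** *There is $T_n=O_P(1)$ such that, with probability tending to one, for all $j,k$,*

$$|y_{j,k}-\mu_{j,k}-\tilde Y_{j,k}|\le8\eta\,\tau_j(\log n_j)+T_n.$$

**Lemma 5** *Let $\Phi:\mathbb R^2\to(0,1]$, and suppose the derivatives of $\log\Phi$ of orders one to three are bounded by $\log^7N$. Uniformly in $\Phi,j,k,k'$,*

$$E\Phi(\tilde Y_{j,k},\tilde Y_{j,k'})=(1+O(N^{-c}))E^*\Phi(\tilde Y_{j,k},\tilde Y_{j,k'})+O(N^{-5}).$$

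Both $f_\delta$ and $f_0-f_\delta$ are nondecreasing in $|z|$. By Chebyshev's association inequality and Jensen's inequality, the centred moment generating function of $f_\delta(\xi_l)$ under $P^*$ is at most that of $f_0(\xi_l)$. Hence $P^*\{\pm\tilde Y_{j,k}>\tau_j(x)\}\le e^{-x}$.

Apply Lemma 5 to $\Phi_t(y)=1/(1+e^{-(y-t)\log^2N})$. This gives

$$P\{\pm\tilde Y_{j,k}>t\}\le3P^*\{\pm\tilde Y_{j,k}>t-1\}+O(N^{-5}).$$

Take $x=\log n_j+u_n$ and $t=(1+\epsilon/2)\tau_j(x)$. Since $\tau_j(x)\ge\sqrt{u_n}\to\infty$, (7) bounds the right side by $3e^{-(1+\epsilon/3)x}+O(N^{-5})$. The sum over $j,k$ tends to zero, and Lemma 4 gives Theorem 1.

For the lower bound in Theorem 2, let $n_j\ge v_n$ and $t=(1-\epsilon/2)\tau_j(\log n_j)$. Select $cn_j$ disjoint windows that avoid the index zero. At a fine level,

$$P^*\{|\tilde Y_{j,k}-Y^0_{j,k}|>1\}\le C2^j\delta_0^2\le CN^{2\eta}/n_j.$$

At a coarse level this probability is $O(N^{-5})$. Indeed $E^*|(f_\delta-f_0)(\xi_l)|^p\le C_p\delta^2$, so Rosenthal's inequality bounds each $L^{2q}$ norm of the difference by $C_q(\delta_1+b_j)$. Lemma 3, with $\epsilon/3$, now shows that for a suitable sign

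$$P^*\{\pm\tilde Y_{j,k}>t\}\ge\tfrac12n_j^{-1+\epsilon/6}.$$

Let $Z=\sum_k\Phi_t(\pm\tilde Y_{j,k})$ over the selected windows, so that $\lambda:=E^*Z\ge cn_j^{\epsilon/6}$. The summands are independent under $P^*$. Lemma 5 therefore gives

$$EZ=\lambda(1+O(N^{-c})),\qquad EZ^2\le EZ+\lambda^2(1+O(N^{-c})).$$

By Chebyshev's inequality, $P\{Z<1\}\le C(n_j^{-\epsilon/6}+N^{-c})$, and the sum over these levels tends to zero. If $Z\ge1$, some $|\tilde Y_{j,k}|$ exceeds $t-1$. Lemma 4 finishes the proof. ∎

The proofs of Lemmas 4 and 5 use two moment bounds.

**Lemma 6** *Let the $e_t$ be independent, with mean zero, variance one and moments of each order bounded uniformly in $t$ and $N$. Let $\|a\|_2\le1$, and let $\phi_l$ have derivatives of orders one to three bounded by one. Then $F=\sum_{0<l<n}a_l\{\phi_l(\xi_l)-E^*\phi_l(\xi_l)\}$ satisfies $\|F\|_q\le N^{o(1)}$ for each fixed $q$, uniformly in these data.*

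**Proof.** Replacing the $e_t$ by Gaussian variables one at a time gives $|(E-E^*)\phi_l(\xi_l)|\le CN^{-1/2}$. Since $\|a\|_1\le\sqrt N$, we get $|EF|\le C$.

Let $\partial_t$ denote differentiation in $e_t$. Orthonormality gives $\sum_t(\partial_tF)^2\le C$, and everywhere $|\partial_t^2F|\le CN^{-1/2}$. By Taylor's formula, with $e_t'$ the resampled variable,

$$\sum_t(F-F^{(t)})^2\le C\max_t(1+|e_t-e_t'|^4).$$

Every fixed norm of this maximum is $N^{o(1)}$. Apply (F5). ∎

We also record that for a fixed number of distinct indices in $(0,n)$, the joint characteristic function $\varphi$ of the $\xi_l$ satisfies

$$|\varphi(\theta)|\le e^{-|\theta|^2/4},\qquad|\theta|\le c\sqrt N.\tag{15}$$

This holds because the vector is $\sum_te_tv_t$ with $\sum v_tv_t^{\mathsf T}=I$ and $|v_t|\le CN^{-1/2}$.

**Lemma 7** *At coarse levels, $R=Y^{\delta_1}_{j,k}-Y^{\delta_0}_{j,k}$ satisfies $ER^{2q}\le C_qN^{-q\eta/10}$ for every integer $q\ge1$.*

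**Proof.** We first treat laws with a Gaussian component, an idea familiar from random matrix theory (see Tao and Vu, 2011), and then extrapolate in the cumulants. The function $r=f_{\delta_1}-f_{\delta_0}$ is supported in $|z|\le\delta_1$. It satisfies $|r|\le C\log N$ and $|\nabla^ir|\le C_i\delta_0^{-i}$ for $i\ge1$.

*Step 1.* Suppose $e_t=(e_t'+G_t)/\sqrt2$, where the $e'_t$ are i.i.d., standardized and bounded by $2$, and the $G_t$ are independent standard normal variables. Given $e'$, the $\xi_l$ are independent with uniformly bounded densities. Rosenthal's inequality gives

$$\|R-E(R\mid e')\|_{2q}\le C(\delta_1+b_j)\log N.$$

The conditional mean is a sum as in Lemma 6, formed from $e'$ and a Gaussian smoothing of $r$. The derivatives of that smoothing are $O(\delta_1^2\log N)$. Since $b_j\le CN^{-\eta/10}$, the lemma holds uniformly over these laws.

*Step 2.* Put $M=6q$, and let $\chi=(\chi_3,\dots,\chi_M)$ be the cumulants of an arbitrary standardized innovation law. We claim that

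$$ER^{2q}=\Pi(\chi)+O(N^{-q}),\tag{16}$$

where $\Pi$ is a polynomial of degree at most $M$. Its coefficients depend on $N,j,k,q$ but not on the law. The error is uniform over laws with a common bound on $E|e_0|^{M+1}$.

Expand $R^{2q}$ into a constant and products $T=\prod_ir(\xi_{l_i})^{p_i}$, with distinct $l_i$ and $\sum p_i\le2q$. The coefficients have absolute sum $O(N^q)$. Compute $ET$ by Fourier inversion, using $|\hat T(\theta)|\le C_p(1+\delta_0|\theta|)^{-p}$ for every $p$. By (15), and because $\delta_0\sqrt N=N^\eta$, the region $|\theta|>\log N$ contributes less than any power of $1/N$. For $|\theta|\le\log N$, Taylor expansion gives

$$\varphi(\theta)=e^{-|\theta|^2/2}\Bigg\{\sum_{p=0}^M\frac1{p!}\Big(\sum_{s=3}^M\frac{\chi_s}{s!}\sum_t(i\theta\cdot v_t)^s\Big)^p+O(N^{-M/3})\Bigg\}.$$

Integrating and summing proves (16).

*Step 3.* The cumulant vectors of the laws in Step 1 cover a fixed open ball. To see this, perturb the uniform density on $[-\sqrt3,\sqrt3]$ by small multiples of its orthogonal polynomials of degrees $3,\dots,M$. This preserves the first two moments and moves the next $M-2$ by an invertible triangular map.

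On that ball, Steps 1 and 2 give $|\Pi|\le CN^{-q\eta/10}$. The supremum over the ball is a norm on the finite-dimensional space of polynomials of degree at most $M$. So the same bound holds, with another constant, at the cumulant vector of our given law. Now use (16) once more. ∎

**Proof of Lemma 4.** *Step 1: small balls.* By (F4) and (15), a fixed number $q$ of distinct $\xi_{l_i}$, $0<l_i<n$, jointly fall in any ball of radius $N^{-1/2}$ with probability $O(N^{-q})$. Covering a product of discs by such balls gives

$$P\{|\xi_{l_i}|\le r_i,\ i\le q\}\le C_q\prod_i(r_i^2\wedge1),\qquad r_i\ge N^{-1/2}.\tag{17}$$

*Step 2: the filter.* Put $\Psi(\omega)=\sum\psi_se^{-is\omega}$. Bartlett's decomposition reads $z_l=g(\omega_l)-\log2+f_0(\xi_l+\rho_l)$, where

$$\rho_l=\frac{\sqrt{2/N}}{\Psi(\omega_l)}\sum_s\psi_se^{-is\omega_l}\Big(\sum_{t=-s}^{N-1-s}-\sum_{t=0}^{N-1}\Big)e_te^{-it\omega_l}.$$

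Term $s$ involves at most $2|s|$ innovations, so $E\max_l|\rho_l|\le CN^{-1/2}$. The constants $\log2$ and $E^*f_{\delta_0}(\xi_1)$ are bounded, and the wavelets have sum zero. The term $l=0$ is $O_P(1)$ by the central limit theorem. It therefore remains to replace $f_0(\xi_l+\rho_l)$ by $f_{\delta_0}(\xi_l)$ for $0<l<n$. After that, Lemma 7 and a union bound replace $Y^{\delta_0}_{j,k}$ by $\tilde Y_{j,k}$.

*Step 3: the smallest ordinate.* We show that

$$P\{\min_{0<l<n}|\xi_l+\rho_l|\le N^{-1/2-\eta}\}\to0.\tag{18}$$

Fix $r\in(0,1)$. Choose $s_0$ so that, with probability at least $1-r$, the terms $|s|>s_0$ contribute at most $rN^{-1/2}$ to every $\rho_l$. The other terms do not involve the $e_t$ with $s_0\le t<N-s_0$. Let $S_l=\sum e_te^{-it\omega_l}$ over this range, with characteristic function $\varphi_l$. By conditioning, for large $N$ the probability in (18) is at most

$$r+\sum_l\sup_zP\{|S_l-z|\le r\}.$$

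For a constant $c_1\le1$ independent of $r$, we have $|\varphi_l(\theta)|\le e^{-N|\theta|^2/10}$ on $|\theta|\le c_1$. Next let $\varphi_e$ be the characteristic function of $e_0$. The integral

$$\int_0^{2\pi}\big(1-|\varphi_e(|\theta|\cos u)|\big)\,du$$

is bounded away from zero on $c_1\le|\theta|\le1/r$. Suppose $e^{i\omega_l}$ has order at least $q_0$, with $q_0=q_0(r)$ large. Riemann sum approximation then gives $|\varphi_l|\le e^{-c(r)N}$ on this annulus. By (F4), all such $l$ together contribute at most $Cr^2+o(1)$.

Since $N$ is a power of two, at most $q_0$ indices remain. Each contributes $O(1/N)$, by (F4) with radius $1/c_1$. Letting $r\to0$ proves (18).

*Step 4: regularizing the logarithm.* Call $l$ small if $|\xi_l|\le2\delta_0$. By (17), with probability tending to one there are at most $N^{3\eta}$ small indices, and no two lie within cyclic distance $\sqrt N$. We may also assume that $\max|\rho_l|\le\delta_0/2$ and that the event in (18) fails.

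Then $f_{\delta_0}(\xi_l+\rho_l)$ differs from $f_0(\xi_l+\rho_l)$ only at small indices, and there by at most $4\eta\log N$. If $L2^j\le\sqrt N$, a coefficient changes by at most

$$4\eta b_j\log N\le8\eta\,\tau_j(\log n_j).$$

At the other levels it changes by at most $CN^{-1/4+3\eta}\log N=o(1)$.

*Step 5: removing $\rho_l$.* By (14), this changes a coefficient by at most $C\sqrt N\max|\rho_l|$ times

$$A_{j,k}=N^{-1/2}b_j\sum_l(|\xi_l|+\delta_0)^{-1},$$

where the sum is over the nonzero indices in the window. Integrating (17) for three, two and one distinct indices gives

$$EA_{j,k}^3\le C(N2^j)^{-3/2}\big(2^{3j}+2^{2j}\log N+2^j/\delta_0\big).$$

Hence $\sum_{j,k}EA_{j,k}^3\le C$, and $\max A_{j,k}=O_P(1)$. ∎

**Proof of Lemma 5.** *Fine levels.* The two windows involve a vector of dimension $d\le4LN^{\eta/5}$. Truncate the innovations at $N^{\eta/20}$ and standardize them again. Outside an event of probability $O(N^{-5})$, this moves the vector by at most $N^{-4}$.

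The summands now have norm at most $\rho=C(d/N)^{1/2}N^{\eta/20}$, and $d^{5/2}\rho\le CN^{-1/2+0.65\eta}$. By (F6), the vector can be coupled within $N^{-1/2+0.8\eta}$ of a standard normal vector, outside probability $O(N^{-5})$. By (14), each $\tilde Y$ is $C/\delta_0$-Lipschitz. So $\log\Phi$ changes by $O(N^{-\eta/5}\log^7N)$, as required.

*Coarse levels.* We use Lindeberg's method with relative errors. Let $\mathcal E_t$ be the expectation of $\Phi$ when the first $t$ innovations are Gaussian. For $i=1,2,3$,

$$\partial_t^i\tilde Y_{j,k}=(2/N)^{i/2}\sum_{l\ne0}a_{j,k}(l)\,(\partial_{u_{l,t}}^if_{\delta_1})(\xi_l),$$

where the $u_{l,t}$ are unit vectors. By rotation invariance, the Gaussian means of these directional derivatives do not depend on $l$. Also $|\sum_{l\ne0}a_{j,k}(l)|\le1$. Thus Lemma 6 and (14) bound every fixed norm of $N^{i/2}\partial_t^i\tilde Y_{j,k}$ by $\delta_1^{-6}N^{o(1)}=N^{0.03+o(1)}$. Changing $e_t$ by $v$ changes this quantity by at most $C\delta_1^{-4}|v|$.

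Consequently there is an event $\Omega_t$, determined by the other innovations and of probability $1-O(N^{-7})$, on which both coefficients satisfy

$$|\partial_t^i\tilde Y|\le N^{-i/2+0.04}\qquad(i=1,2,3)$$

for all values $|e_t|\le N^{0.01}$.

Let $H(v)$ be the value of $\Phi$ when $e_t=v$. On $\Omega_t$, for $|v|\le N^{0.01}$, the $i$-th derivative of $\log H$ is $O(N^{-0.46i}\log^7N)$. Hence $H(v)\asymp H(0)$ and $|H'''(v)|\le CN^{-4/3}H(0)$.

Expand $H$ to second order. The first two moments of $e_t$ agree with the Gaussian ones, and the tails beyond $N^{0.01}$ contribute $O(N^{-7})$. Therefore

$$|\mathcal E_{t+1}-\mathcal E_t|\le CN^{-4/3}E[H(0);\Omega_t]+O(N^{-7})\le CN^{-4/3}\mathcal E_t+O(N^{-7}).$$

Iterating over $t=0,\dots,N-1$ proves the lemma. ∎
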